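# Robust CUR Decomposition from Matrix–Vector Products: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D=L+S$ be an $n\times n$ matrix, where $L$ is $\mu$-incoherent of rank $r$ and $S$ has at most $\alpha n$ arbitrary outliers in each row and column. Put $\rho=\alpha\mu r$. The Robust CUR decomposition of Cai, Hamm, Huang and Needell recovers $L$ from at least order $\mu r\log n$ rows and columns of $D$. We determine how far this count can be reduced when linear combinations of rows and columns may be read. If $\mu\ge2$, $\rho\to0$ and $\alpha=n^{-o(1)}$, the optimal number of products with each of $D$ and $D^T$ is
$$r+(1+o(1))\frac{\log n}{\log(1/\rho)}.$$
The lower bound holds for adaptive algorithms that know where the outliers are. The upper bound is nonadaptive and uses an inefficient decoder. For $\rho$ below an absolute constant, a polynomial-time decoder reaches any accuracy from $O(r+\log n+\log^2\mu)$ nonadaptive products. Finally, for $\mu\ge2$, $\rho\le1/5$ and $\alpha\ge n^{-1/3}$, the smallest nonadaptive linear sketch of any kind that determines $L$ has $\Theta(nr+\rho n\log n/\log(1/\rho))$ entries.

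## 1. Introduction

Robust PCA asks for the low-rank part $L$ of a matrix $D=L+S$ with sparse outliers $S$ [5, 7]. Cai, Hamm, Huang and Needell [4] showed that most of $D$ can be left unread. They sample columns $D(:,J)$ and rows $D(I,:)$, remove the outliers from both samples, and assemble $L$ as a CUR decomposition. This suits matrices that are too large to store.

Their guarantee uses order $\max\{\mu r\log n,\ \alpha^{-1}\log n\}$ rows and columns. They point out that these samples are redundant bases of $r$-dimensional spaces, and their hybrid algorithm keeps only $r$ vectors from each. That reduction takes place after the outliers have been removed, so the larger sample must still be acquired. This paper asks how much of the redundancy can be discarded *before* the outliers are removed.

A column of $D$ is the product of $D$ with a coordinate vector, so we count matrix–vector products. Without outliers, $r$ products on each side suffice. We show that robustness costs an additive logarithmic term, and we find its leading constant.

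### 1.1. Main Ideas

For the lower bound, take any $r+p-1$ test vectors. Some nonzero vector in the row space of $L$ has the same products with them as a vector with at most $p$ nonzero entries. We place the outliers so that every relevant set of $p$ positions is fully corrupted in many rows. A rank-one change of $L$ on those rows can then be cancelled by a change of $S$. The placement costs a factor of about $\rho^{-p}$ in the number of rows, so it is possible until $p\approx\log n/\log(1/\rho)$.

For the upper bound, we sample columns as in [4] and multiply the sample by a Gaussian matrix. Each sampled row has few outliers, and a dimension count shows that about one extra product per outlier is enough.

### 1.2. Main Contributions

1. For $\mu\ge2$, we prove an exponential trade-off between the numbers of products with $D$ and with $D^T$. It holds for all adaptive randomized algorithms (Theorem 3.1).
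2. We show that $r+O(\log n)$ nonadaptive products on each side determine $L$ for every fixed $\rho<1/4$ (Theorem 3.2). The two bounds have the same leading constant when $\mu\ge 2$, $\rho\to0$ and $\alpha=n^{-o(1)}$ (Corollary 3.3).
3. For $\rho$ below an absolute constant, we give a polynomial-time decoder that uses $O(r+\log n+\log^2\mu)$ products (Theorem 3.4). Neither this count nor the outlier tolerance involves the condition number of $L$.
4. For $\mu\ge2$, $\rho\le1/5$ and $\alpha\ge n^{-1/3}$, we find the optimal size of an arbitrary linear sketch up to a constant factor (Theorem 3.5).

### 1.3. Prior Art

Robust PCA from sampled rows and columns is studied in [4, 14, 18], and from sampled entries in [8]. These guarantees require at least order $\mu nr$ entries, multiplied by logarithmic factors. Compressive Robust PCA [19, 24] allows general linear measurements but recovers $S$ as well as $L$. Its measurement count therefore grows with the number of outliers, which may be $\alpha n^2$ here. Mardani, Mateos and Giannakis [15] study the sum of a low-rank matrix and a compressed sparse matrix, which is the form our sketches take. They give sufficient conditions for a convex program to succeed.

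Recovery from matrix–vector products has been studied for several structured classes [11], including sparse matrices [16] and low-rank plus diagonal matrices [10]. There too the target is the whole matrix. We know of no earlier matching bounds for recovering $L$ alone.

We borrow several ideas. The sampling step is that of [4], and the reconstruction formula is the generalized Nyström formula [9, 22]. The treatment of adaptivity by Gaussian conditioning is classical [20]. The efficient decoder combines alternating projections [17], iterative hard thresholding [2] and $\ell_1$ decoding [6]; Rahmani and Atia [18] also use $\ell_1$ regression to extend a subspace learned from a sample. Appendix C uses the sampling argument of Karger, Klein and Tarjan [12].

## 2. Preliminaries and Layout

All matrices are real and logarithms are natural. We write $L=W\Sigma V^T$ for the compact SVD, and $\operatorname{row}$, $\operatorname{col}$ for row and column spaces. The letters $C,c$ denote positive absolute constants. A subspace has *leverage at most $\ell$* if every diagonal entry of its orthogonal projector is at most $\ell$. Its subspaces then have the same property.

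**Definition 2.1.** Let $1\le\mu\le n/r$. A pair $(L,S)$ of $n\times n$ matrices is *admissible* if

- **(A1)** $L$ has rank $r$, and $\operatorname{row}L$ and $\operatorname{col}L$ have leverage at most $\mu r/n$;
- **(A2)** $S$ has at most $\alpha n$ nonzero entries in each row and each column.

These are the assumptions of [4] for square matrices. Throughout, $0<\rho=\alpha\mu r<1/4$ and $\lambda=\log(1/\rho)$.

An algorithm knows $n,r,\mu,\alpha$ and receives exact products $Dx$ and $D^Ty$. It may be randomized, and it may choose each vector as a measurable function of earlier answers. The pair $(L,S)$ is fixed before the random choices are made. Let $k^*$ be the least $k$ such that some algorithm, making at most $k$ products on each side, returns $L$ with probability at least $0.9$ for every admissible pair. A method whose error can be made arbitrarily small from one fixed sample, as in [4], determines $L$ and so falls under this definition.

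We use two standard facts.

**Lemma 2.2.** *Let $\mathcal V$ have projector $P$ and leverage at most $\ell$, and let $T$ be a set of coordinates.*

1. *If $z$ is supported on $T$, then $\|Pz\|_2^2\le\ell|T|\,\|z\|_2^2$.*
2. *The vectors of $\mathcal V$ supported on $T$ form a space of dimension at most $\ell|T|$.*

*Proof.* The matrix $P(T,T)$ is positive semidefinite with trace at most $\ell|T|$. This bounds its largest eigenvalue and the multiplicity of the eigenvalue $1$. ∎

**Lemma 2.3.** *Let $(L,S)$ be admissible and let $J$ be a list of $N=t\mu r$ independent uniform indices. Put $\Sigma_J=\frac nNV(J,:)^TV(J,:)$ and let $0<\delta<1$.*

1. *With probability at least $1-re^{-\delta^2t/2}$ we have $\Sigma_J\succeq(1-\delta)\mathrm{Id}$. In that case $L(:,J)$ has rank $r$, and its row space has leverage at most $1/((1-\delta)t)$.*
2. *With probability at least $1-re^{-t/3}$ we have $\Sigma_J\preceq2\,\mathrm{Id}$.*
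3. *The number of nonzero entries in a given row of $S(:,J)$ is binomial with mean at most $\rho t$. It exceeds $s$ with probability at most $(e\rho t/s)^s$.*

*Proof.* The probabilities come from the matrix Chernoff bounds [21] and the scalar Chernoff bound. The projector onto $\operatorname{row}L(:,J)$ is $\frac nNV(J,:)\Sigma_J^{-1}V(J,:)^T$, which gives the leverage bound. ∎

### 2.1. Organization

Section 3 states the results and the main algorithm. Section 4 proves the lower bound for matrix–vector products. Appendix A proves the matching upper bound, Appendix B analyzes the efficient decoder, and Appendix C treats general linear sketches.

## 3. Main Results

### 3.1. How Many Products Are Necessary

**Theorem 3.1.** *Let $\mu\ge2$ and let $p\ge1$ be an integer. Suppose that an algorithm makes at most $k_1$ products with $D$ and at most $k_2$ products with $D^T$, where*
$$k_1<r+p\qquad\text{and}\qquad k_2+1\le\frac n{\mu r}\Big(\frac\rho{12}\Big)^p.$$
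*Then there is an admissible pair for which it returns $L$ with probability zero. This remains true if the algorithm is told the row space of $L$ and the support of $S$.*

The case $p=1$ concerns the compact decompositions sought in [4]. An algorithm that reads only $r$ columns, or $r$ combinations of columns, needs more than $\alpha n/12-1$ products on the other side.

### 3.2. Compressed Robust CUR Decomposition

Given parameters $N,s,k$, define two sets of matrices.

- $\mathcal S$ consists of the $n\times N$ matrices with at most $s$ nonzero entries per row and at most $\alpha n$ per column.
- $\mathcal X$ consists of the $n\times k$ matrices of rank at most $r$ whose column space has leverage at most $\mu r/n$.

> **Algorithm 3.1 (Compressed Robust CUR).**
> 1. Draw lists $I,J$ of $N$ independent uniform indices. Draw $\Gamma,\Gamma'\in\mathbb R^{N\times k}$ with independent $\mathcal N(0,1/k)$ entries.
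> 2. Query $D\Phi:=D(:,J)\Gamma$ and $D^T\Psi:=D(I,:)^T\Gamma'$.
> 3. Find $X,X'\in\mathcal X$ and $E,E'\in\mathcal S$ with $D\Phi=X+E\Gamma$ and $D^T\Psi=X'+E'\Gamma'$.
> 4. Return $\widehat L=X(\Psi^TX)^\dagger X'^T$.

Line 2 defines test matrices $\Phi,\Psi\in\mathbb R^{n\times k}$ that do not depend on $D$.

**Theorem 3.2.** *Put $\Lambda=\log(40n)$. For suitable $N$ and $s$, Algorithm 3.1 with $k=r+p$ returns $L$ with probability at least $0.9$ for every admissible pair, in each of the following cases:*

1. *$\rho<1/4$ and $p=\lceil\Lambda/(1/4-\rho)^3\rceil$;*
2. *$\rho\le10^{-3}$ and $p=\left\lceil\dfrac{\Lambda}{(1-3\rho)(\lambda-\log(25\lambda))}\right\rceil$.*

**Corollary 3.3.** *Let $\mu\ge2$ and $n\to\infty$.*

1. *If $\rho\le1/5$ and $\alpha\ge n^{-1/3}$, then $k^*-r=\Theta(\log n/\log(1/\rho))$.*
2. *If $\rho\to0$ and $\alpha=n^{-o(1)}$, then $k^*-r=(1+o(1))\log n/\log(1/\rho)$.*

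**Remark.** The range $\rho<1/4$ cannot be enlarged in general. Let $r=\mu=1$, let $4$ divide $n$, and let $v$ be a balanced $\pm1$ vector. Then $\mathbf1\mathbf1^T+vv^T$ consists of two blocks of order $n/2$. It is therefore a sum $S_1+S_2$ of matrices satisfying (A2) with $\alpha=1/4$. Since $\mathbf1\mathbf1^T-S_1=-vv^T+S_2$, even all of $D$ does not determine $L$.

### 3.3. Decoding in Polynomial Time

Line 3 of Algorithm 3.1 is a nonconvex search. It can be avoided by using more products. Running time below counts real arithmetic operations and singular value decompositions.

**Theorem 3.4.** *Let $\rho\le c$, for a sufficiently small absolute constant $c$. There are a nonadaptive randomized scheme making*
$$O(r+\log n+\log^2\mu)$$
*products, and a decoder with a precision parameter $h$ that runs in time polynomial in $n$ and $h$, with the following property. For every admissible pair, with probability at least $0.9$, the output satisfies*
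$$\|L-\widehat L\|_2\le\varepsilon\,\sigma_r(L)$$
*for all $\varepsilon\in(0,1)$ and all $h\ge C\log\big(4n\|D\|_F/(\varepsilon\sigma_r(L))\big)$.*

This error bound has the same form as the one in [4]. By Corollary 3.3, the count is optimal up to a constant factor when $\rho$ is a small fixed constant, $\mu\ge2$, $\alpha\ge n^{-1/3}$ and $\log^2\mu=O(r+\log n)$.

**Remark.** The products are nonadaptive, so they can be accumulated in one pass over the entries of $D$ in any order. Our counts concern the stored sketch, and not the decoder's workspace. The decoder solves semidefinite programs, and we make no claim about its practical speed. We do not know whether the exact count in Corollary 3.3 can be attained in polynomial time.

### 3.4. General Linear Sketches

A *linear sketch of size $M$* is a random linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^M$, chosen independently of $D$, together with an arbitrary measurable decoder. Let $M^*$ be the least size for which $L$ is returned with probability at least $0.9$ for every admissible pair.

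**Theorem 3.5.** *If $\mu\ge2$, $\rho\le1/5$, $\alpha\ge n^{-1/3}$ and $n$ is sufficiently large, then*
$$M^*=\Theta\Big(nr+\frac{\rho\,n\log n}{\log(1/\rho)}\Big).$$

Thus, for fixed $\rho$ in this range, the storage requirement of [4] can be lowered from order $\mu nr\log n$ to order $n(r+\log n)$. No linear sketch lowers it further.

## 4. Hiding a Rank-One Perturbation

This section proves Theorem 3.1. We first reduce adaptive algorithms to linear algebra, then build the hard instances, and finally exhibit a perturbation that the queries cannot see.

### 4.1. Adaptivity

**Lemma 4.1.** *Let $\mathcal L$ be a linear map on $\mathbb R^d$. A deterministic procedure evaluates a bounded number of adaptively chosen linear functionals of $\theta\in\mathbb R^d$ and outputs $\widehat L$. Suppose that in every run the functionals have a common null vector $\theta'$ with $\mathcal L\theta'\ne0$. Then $\{\theta:\widehat L=\mathcal L\theta\}$ has Lebesgue measure zero.*

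*Proof.* Let $\theta$ be standard Gaussian. Given the earlier answers, the next functional is fixed. By induction, the conditional law of $\theta$ given all the answers is a nondegenerate Gaussian on the affine subspace that they define. The map $\mathcal L$ is not constant on this subspace. So the equation $\mathcal L\theta=\widehat L$ has conditional probability zero. ∎

### 4.2. The Low-Rank Part

Put $b=\lceil n/(\mu r)\rceil\le2n/(\mu r)$. Since $\mu\ge2$, there are disjoint sets $K_1,\dots,K_r\subseteq[n]$ of size $b$. Let the columns of $V$ be their normalized indicator vectors. Then $\operatorname{col}V$ has leverage at most $1/b\le\mu r/n$.

We take $L=XV^T$ with $X\in\mathbb R^{n\times r}$. If the columns of $X$ are indicators of disjoint sets of size $\lfloor n/r\rfloor>n/(2r)$, every leverage score of $\operatorname{col}X$ is strictly below $\mu r/n$. Hence (A1) holds for all $X$ in a nonempty open set.

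**Lemma 4.2.** *If $\Phi\in\mathbb R^{n\times k_1}$ and $k_1<r+p$, then there are a nonzero $v\in\operatorname{col}V$ and a vector $z$, supported on at most $p$ elements of $K_1$, with $\Phi^T(v-z)=0$.*

*Proof.* Suppose first that $\Phi(K_1,:)$ has rank at most $p$. Take $v=\mathbf1_{K_1}$. Then $v^T\Phi$ is a combination of at most $p$ rows of $\Phi(K_1,:)$, and the coefficients give $z$.

Otherwise, choose $T\subseteq K_1$ indexing $p$ independent rows of $\Phi$. The map $(v,z)\mapsto\Phi^T(v-z)$ on $\operatorname{col}V\times\mathbb R^T$ has a nonzero null vector, because $r+p>k_1$. Independence of the rows forces $v\ne0$. ∎

### 4.3. The Outliers

**Lemma 4.3.** *Under the hypotheses of Theorem 3.1, there is a set $\Omega\subseteq[n]\times K_1$ with at most $\alpha n$ positions in each row and column, such that every set of at most $p$ elements of $K_1$ is covered by $\Omega$ in at least $k_2+1$ rows.*

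*Proof.* Put $q=\lceil4/\rho\rceil$, so that $eq\le12/\rho$. Split $K_1$ into $pq$ cells, possibly empty, of size at most $\lceil b/(pq)\rceil$. For each choice of $p$ cells, reserve $k_2+1$ new rows, and let $\Omega$ consist of those cells in those rows. The covering property is immediate. The number of reserved rows is
$$(k_2+1)\binom{pq}p\le(k_2+1)(12/\rho)^p\le\frac n{\mu r}.$$
Each column of $K_1$ is used by a fraction $1/q$ of these rows, hence by at most $\alpha n/4$ rows. Each row has at most $b/q+p\le\alpha n/2+p$ positions. Finally, the hypothesis on $k_2$ gives $\alpha n\ge\rho(12/\rho)^p\ge12^p\ge2p$. ∎

*Proof of Theorem 3.1.* Let $\theta=(X,S)$ range over $\mathbb R^{n\times r}\times\mathbb R^\Omega$. Put $D=XV^T+S$ and $\mathcal L\theta=XV^T$. Each product is a list of linear functionals of $\theta$.

Fix the random seed and consider any run. Let the columns of $\Phi$ and $\Psi$ be the vectors multiplied by $D$ and $D^T$. Take $v,z$ from Lemma 4.2. By Lemma 4.3, the support of $z$ is covered in $k_2+1$ rows. Some nonzero vector $a$ supported on these rows satisfies $\Psi^Ta=0$.

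Consider the perturbation that adds $av^T$ to $L$ and $-az^T$ to $S$. It stays in our linear family, and it changes $L$. It changes $D$ by $a(v-z)^T$, which is annihilated by all the queries.

By Lemma 4.1, each seed succeeds only on a null set of $\theta$. By Fubini's theorem, the success probability is zero for almost every $\theta$. The admissible $\theta$ contain a nonempty open set, which proves the first claim. All members of the family have the same row space and, almost everywhere, the same support $\Omega$. This proves the second. ∎

## Appendix A. Uniqueness and the Proof of Theorem 3.2

We use two facts about semialgebraic sets [3]. Projection does not increase dimension. A set whose projection has dimension at most $a$, and whose fibers have dimension at most $a'$, has dimension at most $a+a'$.

**Lemma A.1.** *Fix $A,E\in\mathbb R^{n\times N}$. Almost every $\Gamma\in\mathbb R^{N\times k}$ has the following property. Let $\widetilde E$ be any matrix with at most $s$ nonzero entries per row, and put $F=A+E-\widetilde E$. Let $Q$ index $q$ independent rows of $F$, and let $q_1$ be the number of these rows in which $\widetilde E$ differs from $E$. Then $r'=\operatorname{rank}(F(Q,:)\Gamma)$ satisfies*
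$$(q-r')(k-r')\le sq_1.$$

*Proof.* There are finitely many choices of $Q$, of the $q_1$ changed rows, of their supports in $\widetilde E$, and of $r'$. Fix one that violates the inequality. Then $F(Q,:)$ ranges over a subset of an affine space of dimension at most $sq_1$.

For each such matrix of full row rank, the map $\Gamma\mapsto F(Q,:)\Gamma$ is onto $\mathbb R^{q\times k}$. So the $\Gamma$ that give rank $r'$ form a set of codimension $(q-r')(k-r')$. The offending pairs $(F(Q,:),\Gamma)$ therefore form a semialgebraic set of dimension less than $Nk$. Its projection to $\Gamma$ is a null set. ∎

**Proposition A.2.** *Let $E\in\mathcal S$, and let $\operatorname{row}A$ have leverage at most $\ell$. Suppose that $k=r+p$, $s<p$ and*
$$(1-2s\ell)(1-s/p)>2\rho.\tag{A.1}$$
*Then, for almost every $\Gamma$, the equation $(A+E)\Gamma=\widetilde X+\widetilde E\Gamma$ with $\widetilde X\in\mathcal X$ and $\widetilde E\in\mathcal S$ implies $\widetilde E=E$.*

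*Proof.* Take $\Gamma$ as in Lemma A.1. Put $\Delta=E-\widetilde E$ and $d=\operatorname{rank}\Delta$. Some $d$ columns of $\Delta$ span its column space, so the set $T$ of its nonzero rows has size at most $2\alpha nd$. In the same way, $\Delta$ has at most $2sd$ nonzero columns.

Let $F=A+\Delta$, so that $F\Gamma=\widetilde X$, and put $r'=\operatorname{rank}\widetilde X\le r$. Choose a basis of $q_0$ rows for $F(T^c,:)$. Extend it by $q_1$ rows from $T$ to a basis of $\operatorname{row}F$. We estimate $q_1$ from both sides.

Since $k-r'\ge p$, Lemma A.1 gives $q_0+q_1-r'\le sq_1/p$. Lemma 2.2(2), applied to $\operatorname{col}\widetilde X$, gives
$$q_0\ge\operatorname{rank}\widetilde X(T^c,:)\ge r'-|T|\mu r/n\ge r'-2\rho d.$$
Together these yield $(1-s/p)q_1\le2\rho d$.

The rows of $F$ outside $T$ are rows of $A$. Hence $\operatorname{row}\Delta$ lies in the sum of $\operatorname{row}A$ and a space of dimension $q_1$. By Lemma 2.2(2), $\dim(\operatorname{row}\Delta\cap\operatorname{row}A)\le2sd\ell$. Thus $(1-2s\ell)d\le q_1$.

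We conclude that $(1-2s\ell)(1-s/p)d\le2\rho d$. By (A.1), $d=0$. ∎

*Proof of Theorem 3.2.* Put $A=L(:,J)$, $E=S(:,J)$ and $t=N/(\mu r)$. We choose the parameters so that two events each fail with probability at most $ne^{-\Lambda}=1/40$. The first is the event of Lemma 2.3(1), and the second is $E\in\mathcal S$. We then check (A.1).

**Part 1.** Put $\gamma=1/4-\rho$. Take
$$N=\lceil2\Lambda\mu r/\gamma^2\rceil,\qquad\delta=\gamma,\qquad s=(\rho+\gamma/2)t.$$
The first event fails with probability at most $re^{-\Lambda}$. By Bernstein's inequality, a row of $E$ has more than $s$ nonzero entries with probability at most
$$\exp\Big(-\frac{\gamma^2t}{8(\rho+\gamma/6)}\Big)\le e^{-\gamma^2t/2}\le e^{-\Lambda}.$$
We have $s\ell=(1/4-\gamma/2)/(1-\gamma)\le1/4$. Since $t\le3\Lambda/\gamma^2$, we also have $s/p<\gamma$. The left side of (A.1) is therefore greater than $(1-\gamma)/2>2\rho$.

**Part 2.** Put $\lambda'=\lambda-\log(25\lambda)$, which exceeds $1.75$ when $\rho\le10^{-3}$. Take
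$$N=\lceil8\Lambda\mu r\rceil,\qquad\delta=1/2,\qquad s=\Lambda/\lambda'.$$
Then $8\Lambda\le t\le9\Lambda$, and the first event fails with probability at most $re^{-\Lambda}$. A row has more than $s$ nonzero entries with probability at most
$$(9e\rho\lambda')^s\le(25\rho\lambda)^s=e^{-\Lambda}.$$
Here $2s\ell\le1/(2\lambda')<1/3$ and $1-s/p\ge3\rho$, so (A.1) holds.

**Conclusion.** The same estimates apply to $D^T$. So, with probability at least $0.9$, line 3 has a solution, and Proposition A.2 forces $X=L\Phi$ and $X'=L^T\Psi$. On this event $V^T\Phi$ and $W^T\Psi$ have rank $r$ almost surely. Consequently
$$L\Phi\,(\Psi^TL\Phi)^\dagger\,\Psi^TL=L.\qquad∎$$

*Proof of Corollary 3.3.* In both cases $\lambda\le\log(1/\alpha)\le\frac13\log n$ for large $n$. The upper bounds follow from Theorem 3.2, using its first case when $10^{-3}<\rho\le1/5$.

For the lower bounds, take
$$p=\left\lfloor\frac{\log\big(n/(2\mu r^2\log n)\big)}{\log(12/\rho)}\right\rfloor.$$
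Since $\mu r^2\le(\rho/\alpha)^2$, we have $1\le p\le\log n$ for large $n$. Moreover,
$$r+p\le2r\log n\le\frac n{\mu r}(\rho/12)^p.$$
Theorem 3.1 with $k_1=k_2=r+p-1$ gives $k^*\ge r+p$. The same bound on $\mu r^2$ shows that $p=\Omega(\log n/\lambda)$ in the first case and $p=(1-o(1))\log n/\lambda$ in the second. ∎

## Appendix B. Error Analysis and Proof of Theorem 3.4

We first decode the sketches of Algorithm 3.1 with $k=O(r+\log(2n)\log(2\mu r))$. We then apply that decoder to a small submatrix, which removes the product of logarithms.

Put $\Lambda=\log(1000n)$ and $\chi=4n\|D\|_F/\sigma_r(L)$. Lemma 2.2(1) gives $|\langle L,S\rangle|\le\sqrt\rho\,\|L\|_F\|S\|_F$. Hence $\|L\|_F\le2\|D\|_F$, so $\chi$ bounds both $2n$ and the condition number of $L$.

We say that estimates $\widehat M_h$ *converge fast* to $M$ if they are computed in time polynomial in $n$ and $h$, and
$$\|\widehat M_h-M\|_F\le\chi^C2^{-h}\sigma_r(L)\qquad\text{for all }h\ge C\log\chi.$$
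It suffices to construct estimates that converge fast to $L$.

**Lemma B.1.** *Suppose that $\|\Phi\|_2,\|\Psi\|_2\le\chi^C$ and $\sigma_r(V^T\Phi),\sigma_r(W^T\Psi)\ge\chi^{-C}$. If $\widehat X$ and $\widehat X'$ converge fast to $L\Phi$ and $L^T\Psi$, then $\widehat X[\Psi^T\widehat X]_r^\dagger\widehat X'^T$ converges fast to $L$. Here $[\cdot]_r$ is the rank-$r$ truncated SVD.*

*Proof.* The matrix $U=\Psi^TL\Phi$ has rank $r$, and $\sigma_r(U)\ge\chi^{-2C}\sigma_r(L)$. Truncating $\Psi^T\widehat X$ to $\widehat U$ at most doubles its spectral distance from $U$. For matrices of equal rank, Wedin's bound [23] gives
$$\|U^\dagger-\widehat U^\dagger\|_2\le2\|U^\dagger\|_2\|\widehat U^\dagger\|_2\|U-\widehat U\|_2.$$
Substituting into $L=L\Phi\,U^\dagger\,\Psi^TL$ enlarges the errors by a factor of at most a fixed power of $\chi$. ∎

### B.1. Compressed Outliers Are Nearly Orthogonal to Incoherent Matrices

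Let $\mathcal X_2$ be defined like $\mathcal X$, but with rank at most $2r$ and leverage at most $2\mu r/n$. Let $\mathcal Z=\mathcal S-\mathcal S$.

**Lemma B.2.** *Let $s$ be an integer with $2s\le N$, let $k\ge2r$, and let $\Gamma$ have independent $\mathcal N(0,1/k)$ entries. Let $\beta$ be the supremum of $\langle X,Z\Gamma\rangle$ over $X\in\mathcal X_2$ and $Z\in\mathcal Z$ of unit Frobenius norm. Then*
$$\mathbb E\beta\le\sqrt{8\rho}+C\sqrt{\frac{r+s\log(eN/s)}k},\qquad\mathbb P(\beta>\mathbb E\beta+x)\le e^{-kx^2/2}.$$

*Proof.* Write $X=YQ^T$, where $Q\in\mathbb R^{k\times2r}$ has orthonormal columns and $Y=XQ$. Put $M=Z^TY$ and $|M|=(M^TM)^{1/2}$. Then $\langle X,Z\Gamma\rangle=\langle MQ^T,\Gamma\rangle$. If $\Pi$ projects onto $\operatorname{col}X$, Lemma 2.2(1) bounds the nuclear norm:
$$\|M\|_*\le\|\Pi Z\|_F\|Y\|_F\le2\sqrt\rho.$$

The Araki–Yamagami inequality [1] states that $\||M|-|M'|\|_F\le\sqrt2\|M-M'\|_F$. Hence
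$$\begin{aligned}\|MQ^T-M'Q'^T\|_F&\le\||M|(Q-Q')^T\|_F+\|M-M'\|_F\\&\le\||M|Q^T-|M'|Q'^T\|_F+(1+\sqrt2)\|M-M'\|_F.\end{aligned}$$
Let $H\in\mathbb R^{2r\times k}$ and $G\in\mathbb R^{N\times2r}$ be independent standard Gaussian matrices. The Sudakov–Fernique comparison theorem [13] yields
$$\sqrt k\,\mathbb E\beta\le\sqrt2\,\mathbb E\sup\langle H,|M|Q^T\rangle+\sqrt{12}\,\mathbb E\sup\langle G,M\rangle.$$

The first supremum is at most $2\sqrt\rho\,\|H\|_2$, and $\mathbb E\|H\|_2\le\sqrt k+\sqrt{2r}$. For the second,
$$\langle G,M\rangle=\langle ZG,Y\rangle\le\|ZG\|_F\le\max_{|T|=2s}\|G(T,:)\|_2.$$
This maximum has expectation at most $\sqrt{2s}+\sqrt{2r}+\sqrt{2\log\binom N{2s}}$, which proves the bound on $\mathbb E\beta$. Finally, $\beta$ is a $1$-Lipschitz function of $\Gamma$, so the tail bound is Gaussian concentration. ∎

### B.2. Alternating Projections on the Sketch

> **Algorithm B.1.** Start from $E_0=0$ and put $\tau_h=2^{1-h}\|D\Phi\|_F$. For $h=0,1,\dots$:
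> 1. Put $Y=D\Phi-E_h\Gamma$.
> 2. Minimize $\langle\mathrm{Id}-P,YY^T\rangle$, to additive accuracy $2\tau_h^2$, subject to $0\preceq P\preceq\mathrm{Id}$, $\operatorname{tr}P\le r$ and $P_{ii}\le\mu r/n$ for all $i$.
> 3. Let $\Pi$ be the spectral projector of $P$ for the eigenvalues at least $1/2$, and put $X_h=\Pi Y$.
> 4. Let $E_{h+1}$ be a point of $\mathcal S$ nearest in Frobenius norm to $F=E_h+(Y-X_h)\Gamma^T$.

Line 2 is a semidefinite program. Its feasible set is bounded and contains a ball of radius $1/\mathrm{poly}(n)$, so the ellipsoid method solves it in polynomial time. Line 4 is a maximum-weight degree-constrained bipartite subgraph problem with weights $F_{ij}^2$, which is also solvable in polynomial time.

**Proposition B.3.** *Let $\epsilon=1/500$ and $\rho\le\epsilon^2$. From $O(r+\log(2n)\log(2\mu r))$ nonadaptive products, one obtains estimates that converge fast to $L$ with probability at least $0.99$.*

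*Proof.* Use the sketches of Algorithm 3.1 with
$$N=\lceil\Lambda\mu r/\epsilon^2\rceil,\qquad s=\lceil15\Lambda\rceil,\qquad k=\lceil C(r+\Lambda\log(2\mu r))\rceil.$$
Put $A=L(:,J)$ and $E=S(:,J)$. For large enough $C$, each of the following fails with probability at most $10^{-3}$.

- (a) $\Sigma_J\succeq\frac12\mathrm{Id}$, so that $\operatorname{row}A$ has leverage at most $2\epsilon^2/\Lambda$.
- (b) $E\in\mathcal S$.
- (c) $|\langle y\Gamma,z\Gamma\rangle-\langle y,z\rangle|\le\epsilon\|y\|_2\|z\|_2$ whenever $y,z\in\operatorname{row}A+\mathbb R^T$ for some set $T$ of size $4s$.
- (d) $|\langle X,Z\Gamma\rangle|\le5\epsilon\|X\|_F\|Z\|_F$ for all $X\in\mathcal X_2$ and $Z\in\mathcal Z$.

Items (a) and (b) follow from Lemma 2.3, and (d) from Lemma B.2. Item (c) follows from the usual bounds on Gaussian singular values and a union bound, since $\log\binom N{4s}=O(\Lambda\log(2\mu r))$.

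**Part 1: near orthogonality.** Let $X\in\mathcal X_2$, and let $\Pi$ project onto a subspace that contains $\operatorname{col}X$ and has dimension at most $2r$ and leverage at most $2\mu r/n$. With $A'=(\mathrm{Id}-\Pi)A$, we have the orthogonal decomposition
$$X-A\Gamma=\Pi(X-A\Gamma)-A'\Gamma.$$
Item (d) applies to the first term. The rows of $A'$ lie in $\operatorname{row}A$, so (a), (c) and Lemma 2.2(1) give
$$|\langle A'\Gamma,Z\Gamma\rangle|\le9\epsilon\|A'\|_F\|Z\|_F,\qquad\|A'\|_F\le\sqrt2\|A'\Gamma\|_F.$$
Therefore
$$|\langle X-A\Gamma,Z\Gamma\rangle|\le20\epsilon\|X-A\Gamma\|_F\|Z\|_F\qquad\text{for all }Z\in\mathcal Z.\tag{B.1}$$

**Part 2: contraction.** We show by induction that $\|E_h-E\|_F\le\tau_h$. Items (c) and (d) give $\|D\Phi\|_F^2\ge(1-\epsilon-25\epsilon^2)\|E\|_F^2$, which settles $h=0$.

Assume the bound for $h$. Then $\|Y-A\Gamma\|_F^2\le2\tau_h^2$ by (c). The projector $WW^T$ is feasible in line 2, so the computed $P$ has value at most $4\tau_h^2$. Since $\Pi\preceq2P$, we have $X_h\in\mathcal X_2$. Since $\mathrm{Id}-\Pi\preceq2(\mathrm{Id}-P)$, we have $\|Y-X_h\|_F^2\le8\tau_h^2$. It follows that
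$$\|X_h-A\Gamma\|_F\le5\tau_h.\tag{B.2}$$

Put $Z=E_{h+1}-E\in\mathcal Z$. The inequality $\|E_{h+1}-F\|_F\le\|E-F\|_F$ gives $\|Z\|_F^2\le2\langle Z,F-E\rangle$. Moreover,
$$F-E=(E-E_h)(\Gamma\Gamma^T-\mathrm{Id})+(A\Gamma-X_h)\Gamma^T.$$
By (c), (B.1) and (B.2), we obtain $\|Z\|_F\le2(\epsilon+100\epsilon)\tau_h\le\tau_{h+1}$.

**Part 3: reconstruction.** By (a) and (c), $\|\Phi\|_2\le2N$ and $\sigma_r(V^T\Phi)\ge1/(2\sqrt n)$. By (B.2), $X_h$ converges fast to $L\Phi$. Apply the same argument to $D^T$ and use Lemma B.1. ∎

### B.3. Extending from a Submatrix

*Proof of Theorem 3.4.* Put $\eta=10^{-5}$ and assume $\rho\le\eta/(33e^2)$. Let $J$ consist of $m=2\lceil\Lambda/\eta\rceil$ groups $J_1,\dots,J_m$, each of $u=\lceil32\mu r\rceil$ independent uniform indices. Put $N=mu$, and draw $I$ in the same way. By Lemma 2.3, each of the following fails with probability at most $10^{-3}$.

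- (i) $\Sigma_J=\frac1m\sum_g\Sigma_{J_g}$ lies between $\frac12\mathrm{Id}$ and $2\,\mathrm{Id}$.
- (ii) The average of any $m/2$ of the matrices $\Sigma_{J_g}$ is at least $\frac12\mathrm{Id}$.
- (iii) Every row of $S(:,J)$ has at most $\eta m$ nonzero entries.

Indeed, the failure probability is at most $2^mre^{-2m}$ for (ii) and at most $ne^{-\eta m}$ for (iii). Assume these events and their analogues for $I$.

**Part 1: the submatrix.** The $N\times N$ pair $(L(I,J),S(I,J))$ is admissible with incoherence $2\mu$ and sparsity $\eta m/N$. Its value of $\rho$ is at most $\eta/16<\epsilon^2$. A product with $D(I,J)$ or its transpose costs one product with $D$ or $D^T$.

We have $\sigma_r(L(I,J))\ge\sigma_r(L)/(2n)$ and $\|D(I,J)\|_F\le N\|D\|_F$. So Proposition B.3 gives estimates that converge fast to $L(I,J)$. Since $N=O(\mu r\log(2n))$, the number of products is
$$O\big(r+\log(2N)\log(4\mu r)\big)=O(r+\log^2\mu+\log n).$$

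**Part 2: a block sketch.** Let $\Gamma$ now be block diagonal, with one $u\times w$ block of independent $\mathcal N(0,n/u)$ entries for each group. Take $w=\lceil C(r+\Lambda)/m\rceil$, so that $k=mw=O(r+\log n)$. Query $D\Phi=D(:,J)\Gamma$.

Put $G=\Gamma^TV(J,:)$ and $\mathcal G=\operatorname{col}G$. Row $i$ of $D\Phi$ equals $x_i+e_i$, where $x_i\in\mathcal G$ is row $i$ of $L\Phi$. By (iii), $e_i$ is supported on a union $H_i$ of at most $\eta m$ groups of coordinates. The sets $H_i$ do not depend on $\Gamma$.

Given $J$, the rows of $G$ are independent, and those in group $g$ have law $\mathcal N(0,\Sigma_{J_g})$. Let $x$ be a unit vector. By (ii), at least half of the groups satisfy $x^T\Sigma_{J_g}x\ge1/2$. Together with (i) and the Cauchy–Schwarz inequality, this gives
$$\mathbb E\|Gx\|_1\ge\frac k{2\sqrt\pi}\ge0.28k,\qquad\mathbb E\|(Gx)_{H_i}\|_1\le\sqrt{2\eta}\,k\le0.005k.$$

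For a fixed set $H\subseteq[k]$, consider
$$\xi_H=\sup_{\|x\|_2=1}\big|\,\|(Gx)_H\|_1-\mathbb E\|(Gx)_H\|_1\big|.$$
Symmetrization and contraction [13], with (i), give $\mathbb E\xi_H\le4\sqrt{2kr}$. Also by (i), $\xi_H$ is a $\sqrt{2k}$-Lipschitz function of the underlying standard Gaussians. For large enough $C$, Gaussian concentration shows that, with probability at least $0.999$, $\xi_H\le0.03k$ for $H=[k]$ and for all $n$ sets $H_i$. Consequently
$$\sigma_r(G)\ge\sqrt k/4,\qquad\|y_{H_i}\|_1\le\tfrac14\|y\|_1\quad\text{for all }y\in\mathcal G\text{ and all }i.\tag{B.3}$$
By Markov's inequality, $\|\Phi\|_2\le\sqrt N\|\Gamma\|_F\le\chi^C$ with probability at least $0.999$.

**Part 3: decoding the rows.** The matrix $L(I,J)\Gamma=W(I,:)\Sigma G^T$ has row space $\mathcal G$. Its $r$th singular value is at least $\chi^{-C}\sigma_r(L)$. Let $\widehat{\mathcal G}$ be the leading $r$-dimensional right singular subspace of its estimate from Part 1.

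For a rank-$r$ matrix $M$ and any estimate $\widehat M$, the corresponding projectors differ in norm by at most $2\|\widehat M-M\|_2/\sigma_r(M)$. So the projectors onto $\mathcal G$ and $\widehat{\mathcal G}$ differ by some $\zeta\le\chi^C2^{-h}$. For $h\ge C\log\chi$ we have $\zeta\sqrt k\le1/15$. Projecting onto $\mathcal G$ and using (B.3), we get
$$\|y_{H_i}\|_1\le\Big(\tfrac14\cdot\tfrac{16}{15}+\tfrac1{15}\Big)\|y\|_1=\tfrac13\|y\|_1\qquad\text{for all }y\in\widehat{\mathcal G}.$$

By linear programming, find $\hat x_i\in\widehat{\mathcal G}$ minimizing $\|x_i+e_i-\hat x_i\|_1$ to additive accuracy $\tau=2^{-h}\|D\Phi\|_F$. Let $x_i'$ be the projection of $x_i$ onto $\widehat{\mathcal G}$. Put $\delta_i=\|x_i-x_i'\|_1\le\zeta\sqrt k\|x_i\|_2$ and $y=\hat x_i-x_i'$. Then
$$\|e_i\|_1+\tfrac13\|y\|_1\le\|e_i-y\|_1\le\|e_i\|_1+2\delta_i+\tau.$$
Hence $\|\hat x_i-x_i\|_1\le7\delta_i+3\tau$, and these estimates converge fast to $L\Phi$.

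Repeat Parts 2 and 3 for $D^T$, and apply Lemma B.1. All queries were chosen without looking at $D$, and the failure probabilities sum to less than $0.1$. ∎

## Appendix C. General Linear Sketches: Proof of Theorem 3.5

### C.1. Lower Bound

Take $S=0$ and $L=XV^T$ as in Section 4.2. If $M<nr$, the sketch annihilates some nonzero $XV^T$. Lemma 4.1 and Fubini's theorem then rule out recovery. Thus $M^*\ge nr$.

Let $b=\lceil n/(\mu r)\rceil\ge n^{2/3}$, and suppose that
$$w:=\frac{64M}{\rho n}\le\frac{\log b}{2\log(8/\rho)}.\tag{C.1}$$
We draw a random instance as follows.

1. Let $\Omega_1$ contain each position of $[n]\times[n]$ independently with probability $\alpha/4$.
2. Let $H$ and $K$ be independent uniform $b$-subsets of $[n]$.
3. Let $\Omega_2$ contain each position of $H\times K$ independently with probability $\rho/8$, and put $\Omega=\Omega_1\cup\Omega_2$.
4. Build $V$ as in Section 4.2 with $K_1=K$. Draw $(X,S)\in\mathbb R^{n\times r}\times\mathbb R^\Omega$ from a density supported where (A1) holds.

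Given $H$ and $K$, each row and column of $\Omega$ has expected size at most $\alpha n/2$. So the instance is admissible with probability at least $1-2ne^{-\alpha n/6}=1-o(1)$.

Fix the map $\mathcal A$ and the decoder's seed. Attach to each position $(i,j)$ the vector $\mathcal A(e_ie_j^T)\in\mathbb R^M$. Call a position *exposed* if its vector is not spanned by the vectors of $\Omega_1$.

Reveal $\Omega_1$ one position at a time. Call a position *fresh* if its vector is not spanned by those of the earlier members of $\Omega_1$. Every exposed position is fresh. A fresh position joins $\Omega_1$ with conditional probability $\alpha/4$. At most $M$ fresh positions join, since their vectors are independent. The expected number of exposed positions is therefore at most $4M/\alpha$.

The sets $H,K$ are independent of $\Omega_1$. So the expected number of exposed positions in $H\times K$ is at most
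$$\frac{4M}\alpha\cdot\frac{b^2}{n^2}\le\frac{wb}8.$$
With probability at least $3/4$ there are at most $wb/2$ of them. In that case at least $b/2$ rows of $H$ have at most $w$ exposed positions in $K$.

Each such row has all these positions in $\Omega_2$ with probability at least $(\rho/8)^w\ge b^{-1/2}$, independently of the other rows. Some row $i$ does so, except with probability $e^{-\sqrt b/2}$. For this row,
$$\mathcal A(e_i\mathbf1_K^T)\in\mathcal A(\mathbb R^\Omega).$$
Thus adding $e_i\mathbf1_K^T$ to $L$ can be cancelled in the sketch by a change of $S$ on $\Omega$. By Lemma 4.1, the conditional success probability is zero.

The overall success probability is at most $1/4+o(1)$, whereas a valid sketch achieves $0.9-o(1)$. So (C.1) fails for $M=M^*$, which gives $M^*\ge c\rho n\log n/\lambda$.

### C.2. Upper Bound

If $10^{-3}<\rho\le1/5$, Theorem 3.2(1) gives a sketch of size $O(n(r+\log n))$, as required.

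Suppose that $\rho\le10^{-3}$. Draw lists $I,J$ of $N=t\mu r$ independent uniform indices, where $N$ is the least integer with
$$t\ge8\log(40r)+\frac{16\log(40n)}\lambda.$$
Then $N\le n$ for large $n$. Take $\delta=1/2$, $s=t/8$ and $p=\lceil2s\rceil$. Since $8e\rho\le\sqrt\rho$, Lemma 2.3 shows that both events in the proof of Theorem 3.2 hold on both sides with probability at least $0.9$. The left side of (A.1) is at least $1/4>2\rho$. Hence Algorithm 3.1 recovers $L$ from the pair
$$y_0=(D(:,J),\,D(I,:)).$$

Each component of $y_0$ is a matrix of rank at most $r$ plus a matrix with at most $\alpha nN$ nonzero entries. Such pairs form a semialgebraic set $\mathcal Y$ of dimension at most
$$4nr+2\alpha nN=O\big(nr+\rho n\log n/\lambda\big).$$
Store the image of $y_0$ under a Gaussian linear map $\mathcal B$ with $M=\dim\mathcal Y+1$ rows. This is a linear sketch of $D$.

For each $y\in\mathcal Y\setminus\{y_0\}$, the equation $\mathcal B(y-y_0)=0$ imposes $M>\dim\mathcal Y$ independent linear conditions on $\mathcal B$. By the dimension count used in Lemma A.1, almost no $\mathcal B$ satisfies it for any such $y$. The sketch therefore determines $y_0$ almost surely, and so it determines $L$ with probability at least $0.9$. ∎
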